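# HOW MANY LEARNING RULES DOES EQUILIBRIUM TAKE? Bounds for Replicator Selection

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Anderlini and Sabourian (1995) argue that selection among a rich enough set of learning rules makes population frequencies converge and takes play to Nash equilibrium. This paper asks how much of this can be achieved with $n$ rules per population. Rules take pure actions, and selection follows the discrete-time replicator dynamics. The games considered include all two-player zero-sum games and all $2\times2$ games whose only equilibrium is completely mixed and rational.

From almost every initial state, whatever the rules and however weak the selection, play is infinitely often at distance at least $n^{-(1/4+o(1))n^2}$ from equilibrium. The order $n^2$ in the exponent cannot be improved. In Matching Pennies, if selection is weak enough given $n$, then for every interior initial state there are rules which eventually keep play within $n^{-\Omega(n^2)}$ of equilibrium forever. If the population frequencies must settle down to the same accuracy as play, the lower bound and the example both become $n^{-(1/2+o(1))n}$.

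JEL Classification: C72, C73, D83.

Keywords: Learning Rules, Replicator Dynamics, Mixed Equilibrium, Lower Bounds.

## 1. Introduction

### 1.1. Motivation

In Anderlini and Sabourian (1995), henceforth AS, selection acts on rules which may take different actions at different dates. Their argument turns on a 'smart' rule, which always takes an action with the highest growth rate. If every population contains one, the frequencies of the rules converge (their Theorem 1). If, in addition, selection is continuous and monotonic, all limit points of play are Nash equilibria (their Theorem 6).

The argument asks for just one rule per population. However, the system which AS propose in order to meet this condition introduces a new rule at every date. It is natural to hope that finitely many well chosen rules would do, at least when they may be designed with full knowledge of the game, the dynamics and the initial state.

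We show that in a large class of games they almost never do, and we measure the shortfall. Since $n$ rules can be divided between two actions in $2^n$ ways, one might expect the best accuracy to be about $2^{-n}$. It turns out to be far smaller. Moreover, the two conclusions of AS come apart: a population which keeps moving can hold play much closer to equilibrium than one which settles down.

### 1.2. Known Limits to Convergence

When each type is a fixed action, discrete-time replicator and multiplicative weights dynamics move away from an interior equilibrium of a zero-sum game (Akin and Losert 1984, Bailey and Piliouras 2018, Cheung and Piliouras 2019). These are the results closest to our lower bounds, and we borrow the relative entropy argument from this literature. In continuous time, Flokas et al. (2020) show that no mixed equilibrium is asymptotically stable.

Allowing types to change their actions amounts to letting a controller change the payoff matrix over time. Fiez et al. (2021) study periodic zero-sum games with a common equilibrium, and Zhang, Du and Dong (2026) study the steering of continuous-time learners. Here the changes are arbitrary, and there need be no distribution of types which is an equilibrium at every date. The entropy argument then does not apply as it stands. Our examples show that its conclusion can fail.

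Other impossibility results restrict what players know (Foster and Young 2001, Hart and Mas-Colell 2003), or require continuous dynamics and use a degenerate game (Milionis et al. 2023). We restrict neither the information nor the form of the rules. We know of no earlier bound on attainable accuracy in terms of their number.

### 1.3. Outline of Model and Results

We use the model of AS with replicator selection, $n$ types in each population, and no birth or death. The *error* is the long-run distance of play from equilibrium. The *oscillation* is the long-run range of the population frequencies. The results are as follows.

| Quantity | Lower bound | Example |
|---|---|---|
| Larger of error and oscillation | $n^{-(1/2+o(1))n}$ (Theorem 1) | $n^{-(1/2+o(1))n}$ (Theorem 3) |
| Error alone | $n^{-(1/4+o(1))n^2}$ (Theorem 2) | $n^{-(1/800+o(1))n^2}$ (Theorem 4) |

The lower bounds hold for all games satisfying Assumption 1 below, all rules, all admissible intensities of selection, and almost all initial states. The examples are for Matching Pennies, with the intensity of selection below a threshold which depends on $n$. They cover every interior initial state, and the rules depend on that state.

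Section 2 introduces the algebraic tools and Section 3 the model. Section 4 gives the lower bounds, Section 5 the examples, and Section 6 concludes. Appendix A lists the known results which we use. The longer proofs are in Appendices B, C and D.

## 2. Determinants and Ill-Conditioned Matrices

A nonsingular system of $m$ linear equations with small integer coefficients can magnify a disturbance by a factor of at most $m^{(1/2+o(1))m}$. This follows from Cramer's rule and Hadamard's inequality (Theorem A.1). Alon and Vũ (1997), extending a construction of Håstad (1994), show that matrices of zeros and ones achieve this factor (Theorem A.2).

We think of such a matrix as a lever built from $m$ parts. Theorem 3 uses one lever once. Theorem 4 uses the same lever about $m$ times in succession, at the cost of a fixed number of extra types for each use.

Throughout, $\|\cdot\|$ is the $\ell^1$ norm, $\mathbf 1$ is the vector of ones, $\mathbf 1_S$ is the indicator of $S$, and $e_1$ is the first unit vector. A *sign vector* has entries in $\{-1,1\}$. Terms $o(1)$ depend only on $n$ and the game, and vanish as $n\to\infty$.

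## 3. The Model

### 3.1. The Underlying Game

Let $\Gamma=\{\mathcal A_i,\pi_i\}_{i=1}^N$ be a finite game with payoffs in $[-1,1]$, in which each player has at least two actions. Payoffs are extended to mixed profiles $Q$ as usual.

ASSUMPTION 1 *(Conflict): The game has exactly one Nash equilibrium $Q^*$, which is completely mixed and has rational probabilities. There are weights $\mu_i>0$ such that*
$$\sum_i\mu_i\left[\pi_i(Q_i^*,Q_{-i})-\pi_i(Q)\right]\le 0\quad\forall\,Q.\tag{1}$$

Given the first sentence, (1) is automatic in a two-player zero-sum game, where the two brackets sum to zero. It is also automatic in a $2\times2$ game. There the brackets are multiples of $(Q_1(a)-Q_1^*(a))(Q_2(b)-Q_2^*(b))$, for fixed actions $a$ and $b$, and the multiples have opposite signs because best replies cycle.

### 3.2. Types and Selection

Each population $i$ has $n$ types. At date $t$, type $j$ has frequency $P_i^t(j)$ and takes a pure action $a_i^t(j)$. The resulting distribution of actions is $Q_i^t$. All initial frequencies are positive, and
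$$P_i^{t+1}(j)=P_i^t(j)\left[1+g_i(a_i^t(j),Q^t)\right],\qquad g_i(a,Q)=\lambda\left[\pi_i(a,Q_{-i})-\pi_i(Q)\right].\tag{2}$$
This is Definition 14 of AS. The *intensity of selection* $\lambda$ lies in $(0,1/2)$, so that $|g_i|<1$.

DEFINITION 1 *(Schedule): A schedule is any array of actions $\{a_i^t(j)\}$, one for each population, type and date.*

Any collection of rules generates a schedule, whatever information they receive. A bound for all schedules therefore covers rules which are not computable, which know the whole system, or which collude across populations.

DEFINITION 2 *(Error and Oscillation): Given $\lambda$, an initial state and a schedule, let*
$$\mathrm{err}=\limsup_{t\to\infty}\max_i\|Q_i^t-Q_i^*\|,\qquad \mathrm{osc}=\lim_{T\to\infty}\sup_{s,t\ge T}\max_i\|P_i^s-P_i^t\|.$$

In our games, the two conclusions of AS are that $\mathrm{osc}=0$ and that $\mathrm{err}=0$.

## 4. Lower Bounds

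### 4.1. Preliminaries

If play ever equals $Q^*$ exactly, the types can keep it there by repeating their actions. This possibility must be set aside.

DEFINITION 3 *(Generic States): Given $\lambda$, an initial state is generic if no schedule yields $Q^t=Q^*$ at any date.*

LEMMA 1 *(Genericity): Under Assumption 1, for each $\lambda$, Lebesgue almost every initial state is generic. In Matching Pennies with payoffs $\pm1$, the initial state is generic whenever $\lambda$ and all initial frequencies are fractions with odd denominators.*

PROOF: Fix the actions up to date $t$, and an action $a\in\mathcal A_1$. Then $Q_1^t(a)-Q_1^*(a)$ is a polynomial in $P^0$. It is nonzero at a vertex of the product of simplices, where $Q_1^t(a)\in\{0,1\}$. Its zero set is therefore null, and there are countably many such polynomials. For the second claim, the fractions with odd denominators form a ring which does not contain $1/2$. Q.E.D.

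AS observe that convergence of the population does not imply convergence of play. The next lemma gives the opposite implication in quantitative form.

LEMMA 2 *(Bounded Drift): Under Assumption 1, there is $K_n=n^{(1/4+o(1))n^2}$, with $K_n\ge1$, such that $\mathrm{osc}\le K_n\,\mathrm{err}$ for every $\lambda$, initial state and schedule.*

PROOF: See Appendix B.

Near equilibrium each step of (2) is small. The lemma says that arbitrarily many such steps cannot add up to a long journey.

The proof is an induction on rank, in the style of boundedness theorems for the perceptron and for successive projections (Block and Levin 1970, Aharoni, Duchet and Wajnryb 1984; for quantitative results see Amaldi and Hauser 2005, Güntürk and Thao 2019). A sign argument, akin to that of Stewart (1989), makes the bound independent of how small the frequencies are.

### 4.2. Two Limits to Accuracy

THEOREM 1 *(Stability with Equilibrium): Under Assumption 1, there is $\gamma_n=n^{-(1/2+o(1))n}$ such that, for every $\lambda$, initial state and schedule, either $Q^t=Q^*$ for all large $t$ or*
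$$\max\{\mathrm{err},\mathrm{osc}\}\ge\gamma_n.$$

PROOF: See Appendix B.

If both quantities are small, a single distribution of types nearly generates $Q^*$ at all late dates. The conditions for this have integer coefficients, so some distribution generates $Q^*$ exactly at all late dates. The entropy argument can then be applied.

THEOREM 2 *(Equilibrium Alone): Under Assumption 1, for every $\lambda$, initial state and schedule, either $Q^t=Q^*$ for all large $t$ or*
$$\mathrm{err}\ge\gamma_n/K_n=n^{-(1/4+o(1))n^2}.$$

PROOF: By Lemma 2, $\max\{\mathrm{err},\mathrm{osc}\}\le K_n\,\mathrm{err}$. Now apply Theorem 1. Q.E.D.

From a generic initial state, both inequalities hold for all schedules. Notice that neither bound shrinks as $\lambda\to0$.

COROLLARY 1 *(No Finite Grain of Truth): Under Assumption 1, and from a generic initial state, no schedule gives every population a type which takes a best reply to $Q^t$ at all large $t$.*

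PROOF: Such a type grows at the rate $\max_a g_i(a,Q^t)\ge0$. Its frequency is at most one, so this rate tends to zero. If this holds for all $i$, every limit point of $Q^t$ is a Nash equilibrium. Then $\mathrm{err}=0$, contrary to Theorem 2. Q.E.D.

A smart type responds to $Q^t$, which includes its own action and those of the other smart types. Corollary 1 says that these simultaneous conditions generically have no solution with finitely many types.

REMARK 1 *(Birth and Death): If births in the model of AS occur at only finitely many dates, then deaths also stop. Under replicator selection, Theorems 1 and 2 apply from then on, with $n$ the size of the largest population. (Smaller populations can be filled up by splitting types into copies.) So, under Assumption 1, play can converge to equilibrium without reaching it only if births continue forever.*

## 5. Attaining the Bounds

### 5.1. Circuits

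From now on $\Gamma$ is Matching Pennies, with actions $\pm1$ and $\pi_1=a_1a_2=-\pi_2$. Write $p,p'$ for the two distributions of types, and $x,y$ for the sign vectors of their current actions. Put $u=\langle p,x\rangle$ and $v=\langle p',y\rangle$. Then $|u|$ and $|v|$ are the distances of play from equilibrium, and (2) reads
$$p_j\mapsto p_j+\lambda p_j\,v(x_j-u),\qquad p'_j\mapsto p'_j-\lambda p'_j\,u(y_j-v).\tag{3}$$

It is convenient to describe a population by log weights $\alpha\in\mathbb R^n$. Let
$$\Phi(\alpha)=\log\sum_je^{\alpha_j},\qquad p_j(\alpha)=e^{\alpha_j-\Phi(\alpha)},\qquad u(\alpha,x)=\langle p(\alpha),x\rangle.$$
When the types play $x$, selection moves $\alpha$ parallel to $x$. Adding a multiple of $\mathbf 1$ to $\alpha$ leaves the frequencies unchanged.

DEFINITION 4 *(Paths and Circuits): An $\varepsilon$-path is a finite polygonal path in $\mathbb R^n$, each segment of which is parallel to a sign vector $x$ with $|u(\alpha,x)|<\varepsilon$ all along that segment. An $\varepsilon$-circuit is an $\varepsilon$-path from some $\alpha$ to $\alpha+\kappa\mathbf 1$, with $\kappa>0$, whose directions span $\mathbb R^n$.*

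The next lemma reduces both examples to a geometric problem about one population.

LEMMA 3 *(Circuits Suffice): Let $\varepsilon<1/2$, and suppose that there is an $\varepsilon$-circuit along which $\|p(\alpha)-\bar p\|\le\delta$, for some distribution $\bar p$. Then there is $\lambda_0>0$ such that, for every $\lambda<\lambda_0$ and every initial state, some schedule gives*
$$\mathrm{err}\le2\varepsilon,\qquad\mathrm{osc}\le2\delta+10\varepsilon.$$
*If $\varepsilon,\delta,\bar p,\lambda$ and the initial state are rational, each type's action can be made a computable function of the date.*

PROOF: See Appendix C.

The difficulty is that each population is moved only by the other's departure from equilibrium. In continuous time, the sum of their values of $\Phi$ is conserved. We synchronize them by the argument of the mountain-climbing problem (Whittaker 1966). The spanning condition then lets the types correct any small disturbance, including the outward drift caused by discrete time.

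### 5.2. The Examples

THEOREM 3 *(A Nearly Stable Population): In Matching Pennies, for each large $n$ there is $\lambda_n>0$ such that, for every $\lambda<\lambda_n$ and every initial state, some schedule gives*
$$\max\{\mathrm{err},\mathrm{osc}\}\le n^{-(1/2+o(1))n}.$$
*The schedule can be taken computable if $\lambda$ and the initial state are rational.*

PROOF: Let $m=n-1$, and take $M,\xi,c$ as in Appendix A. The matrix
$$X=\begin{pmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2M\end{pmatrix}$$
has entries $\pm1$. Subtracting its first row from the others shows that it is invertible. It maps $\zeta=(-\sum_j\xi_j,\ \xi)$ to $(0,-2e_1)$, and $\|\zeta\|\ge c$. After changing the signs of some columns of $X$, and of the corresponding entries of $\zeta$, we may assume that $\zeta\ge0$.

Put $\varepsilon=3/c$. A strictly positive rational distribution $\bar p$ close enough to $\zeta/\|\zeta\|$ satisfies $|\langle\bar p,x_k\rangle|<\varepsilon$ for every row $x_k$ of $X$. Write $\mathbf 1=\sum_kt_kx_k$. Starting from $\log\bar p$, take the steps $\kappa t_kx_k$ in turn. If $t_k=0$, take a short step along $x_k$ and back. For small $\kappa>0$ this is an $\varepsilon$-circuit, and Lemma 3 applies with $\delta=\varepsilon$. Q.E.D.

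One might suspect that Theorem 3 is also optimal for the error alone, and that the factor $K_n$ is an artefact of the proof of Lemma 2. Our main example shows otherwise.

THEOREM 4 *(A Moving Population): In Matching Pennies, for each large $n$ there is $\lambda_n>0$ such that, for every $\lambda<\lambda_n$ and every initial state, some schedule gives*
$$\mathrm{err}\le n^{-(1/800+o(1))n^2}.$$
*The schedule can be taken computable if $\lambda$ and the initial state are rational.*

PROOF: See Appendix D.

The types are grouped into *registers*, each of which stores a number as a difference of weights. A signed sum of registers can be changed only while it is nearly zero, since its value is the departure from equilibrium.

A lever with ratio $c$ multiplies the sum of registers $s_1,\dots,s_m$. Suppose that we can already move $s_k$ over a range $H$. Then we can move the lever's output over a range of about $cH$. Measured from a stored offset, this output can cancel any value of $s_{k+1}$ in that range. Whenever it does, $s_{k+1}$ can be moved a little. Repeating the excursion moves $s_{k+1}$ over the whole range, and the next round begins.

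These cancellations take place at different states. This is how the construction escapes Hadamard's inequality, and it is why the population has to move. By Theorem 1, from a generic initial state and for large $n$, any schedule as accurate as that of Theorem 4 has $\mathrm{osc}\ge\gamma_n$.

Say that $n$ types *attain accuracy* $\varepsilon$ if, for some $\lambda$, every initial state admits a schedule with $\mathrm{err}\le\varepsilon$. Inverting the four bounds, and using Lemma 1, answers the question in the title.

COROLLARY 2 *(Number of Rules): In Matching Pennies, let $L=\log(1/\varepsilon)\to\infty$. The least number of types per population which attains accuracy $\varepsilon$ is $\Theta(\sqrt{L/\log L})$. If $\mathrm{osc}\le\varepsilon$ is also required, it is $(2+o(1))L/\log L$.*

## 6. Concluding Remarks

### 6.1. What Remains Open

The constants $1/800$ and $1/4$ do not match. In addition, the thresholds $\lambda_n$ come from a compactness argument and are not explicit. The examples show that the exponents in Theorems 1 and 2 have the best order possible for bounds which hold uniformly in $\lambda$. They do not determine the best accuracy when $\lambda$ is fixed and $n$ grows.

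### 6.2. The Role of Sophistication

The rules in our examples depend on the initial state and on the dynamics, as do the smart types of AS. With rational data they are algorithms which need to observe only the date. The lower bounds, on the other hand, allow unlimited information and computing power. What limits accuracy is therefore the number of rules, together with the requirement that each takes a pure action.

## APPENDIX A

THEOREM A.1 *(Hadamard): A $k\times k$ matrix with entries in $[-q,q]$ has determinant at most $(q\sqrt k)^k$ in absolute value.*

THEOREM A.2 *(Alon and Vũ 1997): Let $c_m$ be the largest absolute value of an entry of $M^{-1}$, over all invertible $m\times m$ matrices $M$ with entries in $\{0,1\}$. Then $c_m=m^{(1/2+o(1))m}$.*

Given $m$, we fix a maximizing $M$ and write $c=c_m$, which is rational. After permuting rows and columns, $\xi=M^{-1}e_1$ satisfies $|\xi_1|=c=\max_j|\xi_j|$.

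THEOREM A.3 *(Euler's Method): Let a trajectory start at $\zeta$ and follow finitely many smooth vector fields in turn, for times $T_1,\dots,T_K$. Starting from $\zeta'$, take $\lceil T_k/\lambda\rceil$ Euler steps of size $\lambda$ along the $k$-th field, for each $k$ in turn. As $(\zeta',\lambda)\to(\zeta,0)$, the points of the $k$-th stage approach the $k$-th arc of the trajectory uniformly, and the final point tends to its endpoint.*

## APPENDIX B

Let $q$ be a common denominator of the probabilities in $Q^*$, and put $\Delta_k=(q\sqrt k)^k$. If $S$ is the set of types in population $i$ which take action $a$ at date $t$, call
$$b=q\left(\mathbf 1_S-Q_i^*(a)\mathbf 1\right)$$
an *imbalance vector* of that population and date. Its entries are nonzero integers in $[-q,q]$, and $\langle b,P_i^t\rangle=q(Q_i^t(a)-Q_i^*(a))$.

PROOF OF LEMMA 2: All of player $i$'s actions earn the same against $Q^*_{-i}$. Hence
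$$|g_i(a,Q)|\le2\lambda\sum_{l\ne i}\|Q_l-Q_l^*\|\le N\max_l\|Q_l-Q_l^*\|.$$
Fix $\eta>N\,\mathrm{err}$ and a population, whose index we drop. At all sufficiently late dates,
$$\|Q^t-Q^*\|\le\eta,\qquad\|P^{t+1}-P^t\|\le\eta.\tag{B.1}$$

For a nonempty finite interval $I$ of such dates, let $V(I)\ne\{0\}$ be the span of its imbalance vectors. Let $\operatorname{diam}I=\max_{s,t\in I}\|P^s-P^t\|$. Define $D_0=0$ and $D_k=2n^2q\Delta_k(D_{k-1}+2)$. We show by induction that
$$\dim V(I)\le k\ \Rightarrow\ \operatorname{diam}I\le D_k\eta.\tag{B.2}$$
This is vacuous for $k=0$. Suppose that it holds for $k-1$, and that $V=V(I)$ has dimension $k$.

*Step 1.* For $t\in I$, take a minimal subinterval $I_t$ containing $t$ with $V(I_t)=V$. Either $I_t=\{t\}$, or deleting an endpoint other than $t$ lowers the dimension. In both cases $\operatorname{diam}I_t\le(D_{k-1}+1)\eta$. By (B.1), $V$ therefore has a basis $\mathcal B_t$ of imbalance vectors such that
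$$|\langle b,P^t\rangle|\le q(D_{k-1}+2)\eta\quad\forall\,b\in\mathcal B_t.\tag{B.3}$$

*Step 2.* Let $W=V+\mathbb R\mathbf 1$. By (2), each one-period change in $\log P$ is a combination of the indicators of the sets of types taking each action. Hence $\log P^t-\log P^s\in W$ for all $s,t\in I$.

Suppose that $z=P^t-P^s\ne0$, and let $j$ maximize $|z_j|$. Exchanging $s$ and $t$ if necessary, assume that $z_j>0$. Consider the polyhedron
$$\{w\in W:\ w_j=1,\quad w_l\ge0\text{ if }z_l\ge0,\quad w_l\le0\text{ if }z_l<0\}.$$
It contains a multiple of $\log P^t-\log P^s$, and it lies in an orthant. It therefore has a vertex $w$, and
$$\|z\|\le nz_j\le n\langle w,z\rangle.\tag{B.4}$$
Since $w$ is a vertex, there is a set $J$ of coordinates, containing $j$, such that restriction to $J$ is an isomorphism from $W$ to $\mathbb R^J$ and $w$ vanishes on $J\setminus\{j\}$.

*Step 3.* Write $w=\bar w+\kappa\mathbf 1$ with $\bar w\in V$, taking $\kappa=0$ if $\mathbf 1\in V$. The set $\mathcal B_t$, together with $\mathbf 1$ if $\mathbf 1\notin V$, is a basis of $W$. Its restriction to $J$ is an invertible integer matrix of order at most $k+1$. The coefficients of $w$ in this basis form a column of the inverse matrix. By Cramer's rule and Theorem A.1, they are at most $\Delta_k$ in absolute value. Thus (B.3) gives
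$$|\langle\bar w,P^t\rangle|\le nq\Delta_k(D_{k-1}+2)\eta.$$
Using $\mathcal B_s$ gives the same bound for $|\langle\bar w,P^s\rangle|$. Since $\langle\mathbf 1,z\rangle=0$, we have $\langle w,z\rangle=\langle\bar w,z\rangle$. Now (B.4) yields $\|z\|\le D_k\eta$, which proves (B.2).

Letting $\eta$ decrease to $N\,\mathrm{err}$ gives $\mathrm{osc}\le ND_n\,\mathrm{err}$. Finally,
$$ND_n\le K_n:=2N\prod_{k=1}^n3n^2q\Delta_k=n^{(1/4+o(1))n^2}.$$
Q.E.D.

PROOF OF THEOREM 1: Put $\gamma=\gamma_n=1/(7nq\Delta_{n+1})$, and suppose that $\mathrm{err}$ and $\mathrm{osc}$ are both below $\gamma$. Choose $T$ so that $\|Q_i^t-Q_i^*\|<\gamma$ and $\|P_i^t-P_i^T\|<\gamma$ for all $i$ and all $t\ge T$.

*Step 1.* Fix $i$, and let $J=\{j:P_i^T(j)\ge2\gamma\}$. This set is nonempty, and $P_i^t(j)\ge\gamma$ for $j\in J$ and $t\ge T$. Let $\tilde P$ be $P_i^T$ conditioned on $J$, so that $\|\tilde P-P_i^T\|\le4n\gamma$. Every imbalance vector $b$ of population $i$ at a date $t\ge T$ satisfies
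$$|\langle b,\tilde P\rangle|\le q(\gamma+\gamma+4n\gamma)<1/\Delta_{n+1}.$$

Consider the linear program which minimizes $\delta$ over distributions $R_i$ supported in $J$, subject to $|\langle b,R_i\rangle|\le\delta$ for these finitely many $b$. The minimum is attained at a vertex. A vertex solves $n+1$ independent integer equations with coefficients in $[-q,q]$, so the minimum is either zero or at least $1/\Delta_{n+1}$. It must be zero. Thus some $R_i$ supported in $J$ generates $Q_i^*$ under the actions of every date $t\ge T$.

*Step 2.* For a profile $R$ of distributions, let
$$L_R(t)=\sum_i\mu_i\sum_jR_i(j)\log P_i^t(j).$$
Suppose that $R$ generates $Q^*$ at date $t$. Since $\log(1+g)\le g-g^2/4$ for $|g|<1$, condition (1) gives
$$L_R(t+1)-L_R(t)=\sum_i\mu_i\sum_aQ_i^*(a)\log(1+g_i(a,Q^t))\le-\psi(Q^t),\tag{B.5}$$
where $\psi(Q)=\frac14\sum_i\mu_i\sum_aQ_i^*(a)g_i(a,Q)^2$. The function $\psi$ is continuous. Any zero of $\psi$ is a Nash equilibrium, and so equals $Q^*$.

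For the profile of Step 1, $L_R$ is bounded below. Hence $\psi(Q^t)\to0$, and so $\mathrm{err}=0$. By Lemma 2, $P^t$ converges to some $P^\infty$.

*Step 3.* There are finitely many ways to assign actions to types. From some date $T'$ on, only assignments which recur infinitely often are used. Taking limits along the dates of each one shows that $P^\infty$ generates $Q^*$ at every $t\ge T'$.

By (B.5), $L_{P^\infty}(t)$ is nonincreasing from $T'$ on. Its limit is $\sum_i\mu_i\sum_jP_i^\infty(j)\log P_i^\infty(j)$, with $0\log0=0$. By Gibbs' inequality, this limit is also an upper bound for $L_{P^\infty}(t)$, attained only when $P^t=P^\infty$. Hence $P^t=P^\infty$ and $Q^t=Q^*$ for all $t\ge T'$. Q.E.D.

## APPENDIX C

PROOF OF LEMMA 3: The map (3) is an Euler step of size $\lambda$ for the system
$$\dot p_j=p_j\,v(x_j-u),\qquad\dot p'_j=-p'_j\,u(y_j-v).\tag{C.1}$$
In log weights $z=(\alpha,\beta)$, this flow is induced by $\dot\alpha=vx$ and $\dot\beta=-uy$. Let $E(z)=\Phi(\alpha)+\Phi(\beta)$. Note that $u(\alpha,x)$ is the derivative of $\Phi$ in the direction $x$.

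*Step 1 (Exchanges).* An *exchange* with directions $(x,y)$ is a passage from $z$ to $z+(sx,s'y)$ such that $E$ is the same at both ends, and $|u|,|v|<\varepsilon$ at both ends. We claim that the flow with actions $(x,y)$ carries out any exchange in finite time.

Both $x$ and $y$ take both signs. Hence $\sigma=\operatorname{artanh}u$ and $\tau=\operatorname{artanh}v$ differ from $s$ and $s'$ by constants, and
$$E=\text{constant}+\log\cosh\sigma+\log\cosh\tau,\qquad\dot\sigma=\tanh\tau,\qquad\dot\tau=-\tanh\sigma.$$
Each level set of $E$ in this plane is a point or a single periodic orbit. This proves the claim.

Along the orbit, $(1-u^2)(1-v^2)$ is constant and exceeds $1-2\varepsilon^2$, so $|u|,|v|<\sqrt2\,\varepsilon$. Also, $\|p(\alpha+sx)-p(\alpha)\|$ equals the absolute change in $u$. Each population therefore stays within $3\varepsilon$ of its starting frequencies.

*Step 2 (A chain using all directions).* Parameterize the circuit by a piecewise affine map $\chi$ on $[0,1]$, with no constant pieces. Extend it to $\mathbb R$ by $\chi(s+1)=\chi(s)+\kappa\mathbf 1$. Then $f=\Phi\circ\chi$ satisfies $f(s+1)=f(s)+\kappa$.

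On a piece with direction $x$, the function $u(\chi(s),x)$ is strictly monotone. After subdividing, we may assume that it is nonzero in the interior of each piece. Then $f$ is strictly monotone on each piece. Let $\Sigma\supset\mathbb Z$ be the set of breakpoints, choose $h\notin f(\Sigma)+f(\Sigma)$, and put
$$\Lambda=\{(s,s'):f(s)+f(s')=h\}.$$

The breakpoints divide the plane into rectangular cells. The set $\Lambda$ avoids their corners, and meets each cell in the empty set or in one arc joining two sides. Since $f(s)-\kappa s$ is bounded, there is a constant $C$ such that $|s+s'|\le C$ on $\Lambda$.

Consider the square $[-R,R]^2$ for a large integer $R$. The function $f(s)+f(s')-h$ is negative at $(-R,-R)$ and positive at $(R,R)$. Each of the two boundary routes between these corners therefore meets $\Lambda$ an odd number of times. The arcs of $\Lambda$ inside the square pair off these points, so some arc joins the two routes. Its ends lie within $C$ of $(-R,R)$ and $(R,-R)$. For $R>C+1$, both $s$ and $s'$ sweep across $[0,1]$ along this arc.

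Let $(s_k,s'_k)$, for $k=0,\dots,K$, be the successive points at which the arc meets the sides of cells. Put $z_k=(\chi(s_k),\chi(s'_k))$. Then:

(i) the passage from $z_{k-1}$ to $z_k$ is an exchange, with directions $(x_k,y_k)$ say;

(ii) the $x_k$ span $\mathbb R^n$, and so do the $y_k$;

(iii) for $0<k<K$, one population is in the interior of a piece at $z_k$. Its direction is the same in exchanges $k$ and $k+1$, and the derivative of $E$ at $z_k$ in that direction is nonzero.

*Step 3 (Correcting a disturbance).* Let $\zeta_0$ be the pair of distributions given by $z_0$. Any pair $\zeta$ near $\zeta_0$ is represented by some $z$ near $z_0$ with $E(z)=h$. By (ii), we can write
$$z-z_0=\sum_{l=1}^K(t_lx_l,\ t'_ly_l),$$
with coefficients linear in $z-z_0$. Set $\hat z_k=z_k+\sum_{l>k}(t_lx_l,t'_ly_l)$, so that $\hat z_0=z$ and $\hat z_K=z_K$.

For $0<k<K$, adjust $\hat z_k$ along the direction in (iii) so as to restore $E=h$. By the implicit function theorem this is possible, with adjustments which vanish as $z\to z_0$. Consecutive states still differ by vectors of the form $(sx_k,s'y_k)$. For $z$ close enough to $z_0$, they therefore form a chain of exchanges from $z$ to $z_K$, with frequencies within $\varepsilon$ of those of the original chain. Follow this by the original chain in reverse.

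By Step 1, every $\zeta$ in some neighbourhood $U$ of $\zeta_0$ is thus carried to $\zeta_0$ by (C.1), in positive time and with finitely many changes of actions. Throughout, $|u|,|v|<\sqrt2\,\varepsilon$, and both populations are within $\delta+4\varepsilon$ of $\bar p$.

*Step 4 (Discrete time).* Use the first $n-1$ frequencies of each population as coordinates. Choose a compact box $B\subset U$ with rational corners and with $\zeta_0$ in its interior.

Call a nonempty finite block of actions *admissible* at $\zeta\in B$ if, under (3) started at $\zeta$, it ends in $B$, and at each of its dates $|u|,|v|<2\varepsilon$ and both populations are within $\delta+5\varepsilon$ of $\bar p$.

By Step 3 and Theorem A.3, each $\zeta\in B$ has a neighbourhood and a threshold $\lambda_\zeta>0$ such that admissible blocks exist throughout that neighbourhood for all $\lambda<\lambda_\zeta$. By compactness, one threshold $\lambda_0$ serves all of $B$. Once the state is in $B$, concatenating admissible blocks gives the stated bounds.

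*Step 5 (Reaching the box).* Take $\lambda_0\le1/4$. Let all types of population 2 play $+1$, so that $v=1$ and $p'$ does not move. In population 1, let a type $j<n$ play $a$, and let all others play $-a$. Then $p_j/p_n$ is multiplied by
$$\frac{1+\lambda(a-u)}{1+\lambda(-a-u)},$$
and the other ratios $p_l/p_n$ are unchanged. The logarithm of this factor has the sign of $a$, and its absolute value lies in $[4\lambda/3,4\lambda]$.

Each $\log(p_j/p_n)$ can therefore be brought within $4\lambda$ of its value at $\zeta_0$ in finitely many periods. Then do the same with the roles of the populations exchanged. If $\lambda_0$ is small enough, independently of the initial state, the resulting state is in $B$.

With rational data every state is rational, and membership of $B$ and admissibility are decidable. The initial block and all later blocks can be found by exhaustive search, which halts because they exist. The schedule is then computable. Q.E.D.

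## APPENDIX D

We first give a way to build circuits. Fix $\varepsilon$. Two points of $\mathbb R^n$ are *linked* if an $\varepsilon$-path, possibly trivial, joins them. This is an equivalence relation. A sign vector $x$ is *available* at $\alpha$ if $\alpha$ is linked to some $\alpha'$ with $|u(\alpha',x)|<\varepsilon$. Let $\mathcal V(\alpha)$ be the span of the available vectors. Linked points have the same $\mathcal V$.

The next lemma is an elementary case of the idea behind the orbit theorem of Sussmann (1973).

LEMMA D.1 *(Detours):*

*(a) The point $\alpha$ is linked to $\alpha+w$ for all small enough $w\in\mathcal V(\alpha)$.*

*(b) If a continuous curve lies in a translate of a subspace $W$, and $W\subset\mathcal V$ at each of its points, then all its points are linked.*

*(c) If $\mathcal V(\alpha)=\mathbb R^n$, there is an $\varepsilon$-circuit.*

PROOF: Let $C$ be an $\varepsilon$-path from $\alpha$ to a point where $|u(\cdot,x)|<\varepsilon$. The inequalities involved are strict and hold on compact sets, so they survive small translations. For small $w$ and $t$, follow $C+w$, step by $tx$, and follow $C+w+tx$ backwards. This links $\alpha+w$ to $\alpha+w+tx$. Doing so for each member of a basis of available vectors proves (a).

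Part (b) follows from (a) by connectedness. For (c), use (a) with $w=\kappa\mathbf 1$, and append a detour and its reverse for each basis vector. Q.E.D.

*The registers.* Take $M,\xi,c$ as in Appendix A, with $m\ge2$ large enough that $c\ge4m^2$. Replacing $M$ by $-M$ if necessary, assume that $\xi_1=c$. Put
$$d=\frac1{8m^2c^2},\qquad H_k=d\,(2/c)^{m-k}\quad(1\le k\le m),\qquad\varepsilon=(2/c)^m.$$
Then $H_1<\varepsilon<1/2$.

A *register* $\rho$ has a fixed scale $d_\rho$ and a coordinate $\theta_\rho\in\mathbb R$. It consists of an *up pair* of types, each of weight $d_\rho e^{\theta_\rho}/4$, and a *down pair*, each of weight $d_\rho e^{-\theta_\rho}/4$. Its *value* is the difference between the weights of the two pairs, namely $d_\rho\sinh\theta_\rho$. We use the same symbol for a register and its value.

There are five groups of $m$ registers. The groups $r,r',r'',o$ have scale $1$, and the group $s$ has scale $d$. This makes $20m$ types. The log weights $\alpha$ are an injective affine function of $\theta$, and we identify points and directions in $\theta$ with their images. The total weight is
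$$Z(\theta)=\sum_\rho d_\rho\cosh\theta_\rho\ge1.$$
For a pair $\nu$, let $w_\nu$ be its weight and $\mathbf 1_\nu$ its indicator.

LEMMA D.2 *(Weighing): Let $a_\nu\in\{-1,0,1\}$ for each pair $\nu$. If $\theta$ is linked to a register state at which $|\sum_\nu a_\nu w_\nu|<\varepsilon$, then $\sum_\nu a_\nu\mathbf 1_\nu\in\mathcal V(\theta)$. Moreover, $\mathcal V(\theta)$ contains every vector which sums to zero on each pair.*

PROOF: Let $x$ equal $a_\nu$ on both members of $\nu$ when $a_\nu\ne0$, and give them opposite signs otherwise. Obtain $x'$ by swapping the members of each pair. At the state in question, both vectors have $u=\sum_\nu a_\nu w_\nu/Z$, so both are available. Their average is $\sum_\nu a_\nu\mathbf 1_\nu$.

For the second claim, the sign vectors which split every pair have $u=0$, and they span the stated subspace. Q.E.D.

A *form* is a combination of register values with coefficients in $\{-1,0,1\}$. Its *direction* is its vector of coefficients, regarded as a displacement of $\theta$. Apply Lemma D.2, giving each up pair the coefficient of its register and each down pair the opposite one. This shows that, if a form is less than $\varepsilon$ in absolute value at a register state linked to $\theta$, its direction lies in $\mathcal V(\theta)$.

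*The lever.* Let $S=s_1+\dots+s_m$, and define
$$F=Mr-Se_1,\qquad A_k=o_k-r_1,\qquad B_k=s_{k+1}+A_k\qquad(1\le k<m).$$
Here $F$ is a list of $m$ forms. The equation $F=0$ means that $r=S\xi$, and so $r_1=cS$.

For $1\le k\le m$, let $W_k$ be the span of the directions of
$$F,\qquad A_1,\dots,A_{k-1},\qquad s_1,\dots,s_k.\tag{D.1}$$
These $m+2k-1$ directions are independent, since each $o_j$ occurs only in $A_j$ and $M$ is invertible.

The derivative of $Z$ in the direction of a form is the value of that form. The function $Z$ has positive definite Hessian and superlinear growth. Hence the values of the forms (D.1) map each translate $\theta+W_k$ diffeomorphically onto $\mathbb R^{m+2k-1}$. In particular, there is a unique point $T_k(\theta,\tau)\in\theta+W_k$ at which
$$F=0,\qquad A_j=s_j=0\ \ (j<k),\qquad s_k=\tau,$$
and it is continuous in $\tau$.

Call $\theta$ *$k$-idle* if $\theta=T_k(\theta,0)$ and $|\theta_{s_j}|\le2-k/m$ for all $j>k$.

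Moving $s_k$ disturbs the later registers $s_j$, because they are attached to the same lever. Their small scale keeps the disturbance small.

LEMMA D.3 *(Small Recoil): Let $\theta$ be $k$-idle, and let $|\tau|\le d$. Write $\Delta$ for the change from $\theta$ to $T_k(\theta,\tau)$. Then $\Delta S$ lies between $\tau/2$ and $\tau$. Moreover, for $j>k$, we have $\tau\,\Delta s_j\le0$ and $|\Delta\theta_{s_j}|\le1/m$.*

PROOF: Expand $\Delta\theta$ in the directions (D.1), with coefficients $f\in\mathbb R^m$ on $F$ and $a_j$ on $A_j$. Then
$$\Delta\theta_r=M^\top f-\Big(\sum_{j<k}a_j\Big)e_1,\qquad\Delta\theta_{o_j}=a_j\ \ (j<k),\qquad\Delta\theta_{s_j}=-f_1\ \ (j>k).$$
Taking the inner product of the first equation with $\xi$ gives
$$f_1=\sum_{l=1}^m\xi_l\,\Delta\theta_{r_l}+\sum_{j<k}c\,\Delta\theta_{o_j}.$$
At both states, $r=S\xi$ and $o_j=cS$ for $j<k$. Since $\operatorname{arsinh}$ is increasing and 1-Lipschitz, each term on the right lies between $0$ and $c^2\Delta S$. So $f_1$ lies between $0$ and $2mc^2\Delta S$.

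It follows that each $\Delta s_j$ with $j>k$ is either zero or of the opposite sign to $\Delta S$, and that it is zero if $\Delta S=0$. Since
$$\tau=\Delta S-\sum_{j>k}\Delta s_j,$$
the number $\Delta S$ has the sign of $\tau$, and $|\Delta S|\le|\tau|\le d$. Therefore $|f_1|\le2mc^2d\le1/m$, and the coordinates $\theta_{s_j}$ with $j>k$ stay in $[-2,2]$. As $\cosh2<4$,
$$\sum_{j>k}|\Delta s_j|\le4md\,|f_1|\le8m^2c^2d\,|\Delta S|=|\Delta S|.$$
Thus $|\tau|\le2|\Delta S|$. Q.E.D.

LEMMA D.4 *(Reusing the Lever): Let $1\le k\le m$, let $\theta$ be $k$-idle, and let $|\tau|\le H_k$. Then $W_k\subset\mathcal V(T_k(\theta,\tau))$, and $T_k(\theta,\tau)$ is linked to $\theta$.*

PROOF: By Lemma D.1(b), the first claim for all $|\tau|\le H_k$ implies the second. We use induction on $k$. For $k=1$, we have $F=0$ and $|s_1|\le H_1<\varepsilon$ at $T_1(\theta,\tau)$, which is enough.

Suppose that the lemma holds for some $k<m$. Let $\theta$ be $(k+1)$-idle, let $|\tau|\le H_{k+1}$, and put $\theta'=T_{k+1}(\theta,\tau)$. At $\theta'$, the forms $F$, $A_1,\dots,A_k$ and $s_1,\dots,s_k$ vanish. Also
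$$|\theta'_{s_{k+1}}|=\operatorname{arsinh}(|\tau|/d)\le1,$$
and Lemma D.3 gives $|\theta'_{s_j}|\le2-k/m$ for $j>k+1$. Hence $\theta'$ is $k$-idle. By induction, $W_k\subset\mathcal V(\theta')$, and $\theta'$ is linked to $T_k(\theta',\sigma)$ for all $|\sigma|\le H_k$.

Along this last curve, $o_k$ is constant and $r_1=cS$. Measuring changes from $\theta'$, we therefore have
$$B_k=\tau+\Delta s_{k+1}-c\,\Delta S.$$
Recall that $cH_k/2=H_{k+1}$. By Lemma D.3, $B_k\le\tau-H_{k+1}\le0$ at $\sigma=H_k$, and $B_k\ge\tau+H_{k+1}\ge0$ at $\sigma=-H_k$. So $B_k$ vanishes at a state linked to $\theta'$.

The form $A_k$ vanishes at $\theta'$ itself. Thus $\mathcal V(\theta')$ contains the directions of $A_k$ and $B_k$. Together with $W_k$, these span $W_{k+1}$. Q.E.D.

PROOF OF THEOREM 4: Let $m=\lfloor n/20\rfloor$. Any surplus types can copy type 1 at every date, and so be merged with it. We may therefore assume that $n=20m$.

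For $0\le\tau\le d$, define $\theta(\tau)$ by the values
$$s=(0,\dots,0,\tau),\quad o=(c\tau,\dots,c\tau,0),\quad r=\tau\xi,\quad r'=c\tau\xi,\quad r''=c^2\tau\xi.$$
The space $W_m$ has dimension $3m-1$, so it is the whole coordinate space of $r$, $s$ and $o_1,\dots,o_{m-1}$. Setting these coordinates of $\theta(\tau)$ to zero gives an $m$-idle state $\theta^\circ$, and $\theta(\tau)=T_m(\theta^\circ,\tau)$. Since $H_m=d$, Lemma D.4 shows that $W_m\subset\mathcal V(\theta(\tau))$.

The forms $Mr'-r_1e_1$ and $Mr''-r'_1e_1$ vanish at $\theta(\tau)$. As $M$ is invertible, $\mathcal V(\theta(\tau))$ also contains the directions of all registers in $r'$ and $r''$. The only remaining register is $o_m$, which is constant along the curve. By Lemma D.1(b), all the states $\theta(\tau)$ are linked. They share one space $\mathcal V$, to which we now apply Lemma D.2 three times.

First, at $\tau=0$ all pairs of the same scale have the same weight. So $\mathcal V$ contains $\mathbf 1_\nu-\mathbf 1_{\nu'}$ whenever $\nu$ and $\nu'$ have the same scale.

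Second, at $\tau=d/2$ the value of $s_m$ equals the weight of the up pair $\nu$ of $s_1$. Since the direction of $s_m$ is in $\mathcal V$, so is $\mathbf 1_\nu$.

Third, take $\tau=1/(2c^3)$, which is at most $d$ because $c\ge4m^2$. Then $r''_1=1/2$, which is the weight of the up pair $\nu'$ of $o_m$. Since the direction of $r''_1$ is in $\mathcal V$, so is $\mathbf 1_{\nu'}$.

Hence $\mathcal V$ contains the indicator of every pair. By the second part of Lemma D.2, $\mathcal V=\mathbb R^n$. Lemma D.1(c) now gives an $\varepsilon$-circuit. Lemma 3, with $\bar p$ uniform and $\delta=2$, provides the required schedules, and
$$\mathrm{err}\le2(2/c)^m=m^{-(1/2+o(1))m^2}=n^{-(1/800+o(1))n^2}.$$
Q.E.D.
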